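\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\widehat\Omega}
\newcommand{\At}{\widetilde A}
\newcommand{\xt}{\widetilde x}

\title{What Relative Error Requires of an Oblivious Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

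\begin{document}
\maketitle

\begin{abstract}
Oblivious subspace injection (OSI) is a sufficient condition for constant-factor sketching guarantees, and Townsend and Wang showed that it does not by itself give embedding-style relative error. We ask which conditions are necessary, assuming nothing about the distribution of the sketch. Every sketch has a normal form with the same range. For a sketch with $k=O(s)$ columns, we prove that the randomized SVD obeys the Gaussian spectral-norm bound at rank $s$ if and only if this normal form is an OSI. Its excess squared Frobenius error at each rank $r\le s$ is $O(r/k)$ times the optimal squared error at rank $s$ if and only if the normal form has a strictly weaker property: it does not collapse the optimal value of a fixed least-squares problem. Both equivalences hold up to constants and a factor of two in $s$. For sketch-and-solve, a small relative error that is linear in the number of columns and tolerates inexact solves is equivalent, up to constants and rescaling, to OSI together with a Johnson--Lindenstrauss property. For exact solves and small error, we characterize the accurate sketches, up to constants, by their inverse Gram matrices. Finally, for $p\ne2$, the proposed $\ell_p$ analogue of OSI with failure probability $\rho$ needs at least $(1-\rho)n$ columns in dimension $n$.
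\end{abstract}

\section{Introduction}
A sketch is a random matrix $\Omega\in\R^{n\times k}$, drawn without looking at the data, that compresses vectors of length $n$ to length $k$. Given $A\in\R^{n\times d}$ and $b\in\R^n$, the sketch-and-solve method replaces a least-squares solution $x_\star\in\argmin_x\norm{Ax-b}_2$ by
\[
\xt\in\argmin_{x\in\R^d}\norm{\Omega^\top(Ax-b)}_2 .
\]
Given $A\in\R^{m\times n}$, the randomized SVD forms
\[
\At=(A\Omega)(A\Omega)^+A
\]
and returns either $\At$ or its best rank-$r$ approximation $\At_r$. The benchmark is $A_r$, the best rank-$r$ approximation to $A$.

These algorithms are analyzed by verifying a geometric property of $\Omega$. The classical property is the oblivious subspace embedding (OSE) of Sarl\'os~\cite{Sarlos}, which bounds the distortion of a fixed subspace from both sides. Cama\~no, Epperly, Meyer, and Tropp~\cite{CEMT} showed that a one-sided property already gives constant-factor guarantees.

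\begin{definition}\label{def:osi}
A sketch $\Omega\in\R^{n\times k}$ is an $(s,\alpha,\rho)$-OSI if:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Subisotropy:} $\E[\Omega\Omega^\top]\preceq I_n$.
\item \textbf{Injectivity:} for each fixed $s$-dimensional subspace $W\subseteq\R^n$, with probability at least $1-\rho$, we have $\norm{\Omega^\top x}_2^2\ge\alpha\norm{x}_2^2$ for all $x\in W$.
\end{enumerate}
\end{definition}

The definitions in~\cite{CEMT,TW} ask for equality in (i). Equality can be restored at an arbitrarily small cost $\eta$ in the failure probability: with probability $\eta$, replace $\Omega$ by a matrix whose only nonzero column is a centered Gaussian vector with covariance $\eta^{-1}(I-(1-\eta)\E[\Omega\Omega^\top])$.

Problems 5.1 and 5.2 of~\cite{Simons} asked whether OSI also gives relative error. Townsend and Wang~\cite{TW} found counterexamples to OSE-style guarantees, and they recovered near-relative bounds by assuming injectivity close to one on augmented subspaces. These results concern whether a proposed property is sufficient. They do not tell us what an accurate sketch must look like. For example, SparseStack matrices with constant row sparsity and $O(s)$ columns are not OSIs with constant injectivity~\cite{HRT,Beretta}, but without a converse this does not show that any algorithm fails.

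In this paper, we start from the accuracy of the algorithm and derive the geometry of the sketch. Our main result concerns the randomized SVD. Write $\tau_s=\norm{A-A_s}_F^2$, and consider the guarantees
\begin{align}
\norm{A-\At}_2^2&\le L\left(\norm{A-A_s}_2^2+\frac{\tau_s}{k}\right),\label{eq:S}\\
\norm{A-\At_r}_F^2&\le\norm{A-A_r}_F^2+L\,\frac rk\,\tau_s,\qquad 1\le r\le s.\label{eq:R}
\end{align}
A Gaussian sketch with $k=4s$ satisfies each of them with constant probability and $L=O(1)$. The first is the bound of Halko, Martinsson, and Tropp~\cite{HMT}. The second measures the excess error by a deeper tail of the spectrum, in the manner of Gu~\cite{Gu}. It implies the relative-error factor $1+Lr/k$, which is the optimal order~\cite{EW}.

Since $\At$ depends only on $\range(\Omega)$, a converse has to choose a basis for this range. We construct one such choice $\Oh$, the \emph{normal form} of $\Omega$. Let $M=U^\top\Oh\Oh^\top U$, where $U$ is an orthonormal basis of a fixed $s$-dimensional subspace. Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} give the following correspondence.

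\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Guarantee for each $A$ & Condition on each subspace & Name\\
\midrule
\eqref{eq:S} & $\norm{M^{-1}}_2=O(L)$ & OSI\\
\eqref{eq:R} for each $r\le s$ & $y^\top M^{-1}y=O(L)$ for each fixed unit $y$ & distance injection\\
\eqref{eq:R} for $r=s$ & $\tr(M^{-1})/s=O(L)$ & harmonic injection\\
\bottomrule
\end{tabular}
\end{center}

Each condition is necessary for every $k$, with no loss in the failure probability. When $k=O(s)$, each is also sufficient if imposed in dimension $2s$. Thus every sketch that matches the Gaussian spectral bound is an OSI in a suitable basis. The relative-error bound~\eqref{eq:R} needs strictly less, and it does not need injectivity close to one.

For sketch-and-solve we prove two equivalences, both for small errors and any $k$. Relative error that is linear in the number of columns and tolerates inexact solves is equivalent to OSI, after scalar rescaling, together with a scale-free Johnson--Lindenstrauss property (Theorem~\ref{thm:inexact}). For exact solves, OSI is replaced by a condition on inverse Gram matrices (Theorem~\ref{thm:exact}).

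Our equivalences lose constant factors in the error and the failure probability, so they are meant for small fixed failure probabilities. There is also one case we do not characterize exactly. For the plain factor $1+O(r/k)$ with $r\ll k$, without the deeper tail in~\eqref{eq:R}, we prove that harmonic injection in dimension $r$ is necessary and that distance injection in dimension proportional to $k$ is sufficient.

Closely related work includes that of Epperly and Webber~\cite{EW}, who identify the minimax optimal sketches, and Yang~\cite{Yang}, who studies Gaussian accuracy through the law of the range of the sketch. We are not aware of earlier results that derive an injection property from the accuracy of these algorithms.

Section~\ref{sec:normal} constructs the normal form and proves two averaging lemmas. Section~\ref{sec:ls} treats least squares. Section~\ref{sec:rsvd} treats the randomized SVD and separates the conditions by an example. Section~\ref{sec:lp} answers the question left in~\cite{TW} about constructing $\ell_p$ injections. Throughout, $C$ denotes an absolute constant whose value may change.

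\section{Every sketch has a subisotropic normal form}\label{sec:normal}
A sketch can be made subisotropic by shrinking it, but this may destroy its injectivity. We instead orthonormalize its columns in a deterministic inner product that is not too large. The inner product is found by maximizing a determinant, a device familiar from the work of Lewis~\cite{Lewis}; compare also Forster's isotropic position~\cite{Forster}.

\begin{proposition}\label{prop:normal}
For every sketch $\Omega\in\R^{n\times k}$ there is a deterministic matrix $K\succ0$ with $\norm{K}_2\le2$ and $\tr K\le2k$ such that
\[
\Oh=\Omega\bigl((\Omega^\top K\Omega)^+\bigr)^{1/2}
\]
is subisotropic. It has the same range as $\Omega$, and every matrix $X$ with columns in that range can be written as
\begin{equation}\label{eq:coeff}
X=\Oh Y,\qquad Y^\top Y=X^\top KX .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be an orthonormal basis of $\range(\Omega)$. For $K\succ0$, define
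\[
f(K)=\E\log\det(Q^\top KQ)+\frac1n\log\det K-\tr K,
\]
where an empty determinant equals one. The function $f$ is strictly concave. Its first term is at most $k\log(1+\tr K)$, so $f(K)\to-\infty$ as $K$ becomes singular or unbounded. Hence $f$ has a unique maximizer $K\succ0$.

The gradient of $\log\det(Q^\top KQ)$ is $T=Q(Q^\top KQ)^{-1}Q^\top$. The matrix $K^{1/2}TK^{1/2}$ is the orthogonal projector onto $\range(K^{1/2}\Omega)$. Therefore
\[
T=\Oh\Oh^\top,\qquad T\preceq K^{-1},\qquad \tr(KT)\le k .
\]
The middle bound justifies differentiation under the expectation, and the maximizer satisfies
\[
\E[T]+\frac1nK^{-1}=I .
\]
This proves subisotropy. Multiplying by $K$ and taking traces gives $\tr K\le k+1\le2k$. Using $T\preceq K^{-1}$ gives $I\preceq2K^{-1}$, so $\norm{K}_2\le2$.

Finally, $\Pi=\Oh^\top K\Oh$ is an orthogonal projector and $\Oh\Pi=\Oh$. Any solution of $\Oh Y=X$ can be replaced by $\Pi Y$, which satisfies~\eqref{eq:coeff}.
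\end{proof}

The matrix $K$ depends only on the law of $\range(\Omega)$. If this law is invariant under signed permutations of the coordinates, as it is for SparseStack, then uniqueness forces $K$ to be a multiple of $I$. In that case, passing to the normal form is ordinary orthonormalization followed by rescaling.

We also need to pass from statements about one vector to statements about traces, without a union bound or a moment assumption. We use a fourth-moment argument of the kind in~\cite{HLNZ}.

\begin{lemma}\label{lem:average}
Let $H$ be a random symmetric matrix with $\Prob\{x^\top Hx>0\}\le\rho$ for each fixed $x$. Then $\Prob\{\tr(Y^\top HY)>0\}\le60\rho$ for each fixed matrix $Y$.
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector. Condition on $H$, let $\mu_i$ be the eigenvalues of $Y^\top HY$, and put $\xi=g^\top Y^\top HYg-\sum_i\mu_i$. Then
\[
\E\xi=0,\qquad \E\xi^2=2\sum_i\mu_i^2,\qquad
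\E\xi^4=48\sum_i\mu_i^4+12\Bigl(\sum_i\mu_i^2\Bigr)^2\le15(\E\xi^2)^2 .
\]
H\"older's inequality gives $\E|\xi|\ge(\E\xi^2/15)^{1/2}$. Also,
$\frac12\E|\xi|=\E\max(\xi,0)\le(\E\xi^2\cdot\Prob\{\xi\ge0\})^{1/2}$.
Thus $\Prob\{\xi\ge0\}\ge1/60$, which also holds if $\xi\equiv0$. Removing the conditioning,
\[
\tfrac1{60}\Prob\{\tr(Y^\top HY)>0\}\le\Prob\{(Yg)^\top H(Yg)>0\}\le\rho.\qedhere
\]
\end{proof}

The next lemma turns an upper bound in probability into one in expectation. It is a finite-dimensional form of the Maurey--Nikishin factorization argument~\cite{Maurey}.

\begin{lemma}\label{lem:truncate}
Let $S\succeq0$ be a random $n\times n$ matrix with $\Prob\{x^\top Sx>\norm{x}_2^2\}\le\rho$ for each fixed $x$. There is an event $\mathcal E$, determined by $S$, such that $\Prob(\mathcal E)\ge1-120\rho$ and $\E[S\mathbf 1_{\mathcal E}]\preceq3I$.
\end{lemma}

\begin{proof}
For $D\succ0$ of trace one, let $\mathcal E_D=\{\tr(DS)\le1\}$. Lemma~\ref{lem:average}, with $H=S-I$ and $Y=D^{1/2}$, gives $\Prob(\mathcal E_D)\ge1-60\rho$. Let $\mathcal C$ be the convex hull of the matrices $\E[S\mathbf 1_{\mathcal E_D}]$.

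Suppose $\mathcal C$ misses the open convex set $\{X:X\prec\frac32I\}$. Separation then gives $D_0\succeq0$ of trace one with $\tr(D_0X)\ge3/2$ for all $X\in\mathcal C$. But $D=(3D_0+I/n)/4$ satisfies $\tr(D_0\E[S\mathbf 1_{\mathcal E_D}])\le4/3$, a contradiction.

Hence some finite convex combination $w$ of the indicators $\mathbf 1_{\mathcal E_D}$ satisfies $\E[wS]\prec\frac32I$. Since $\E[1-w]\le60\rho$, the event $\mathcal E=\{w\ge1/2\}$ has both properties.
\end{proof}

\section{Sketch-and-solve least squares}\label{sec:ls}
In this section $A$ has full column rank, and a guarantee must hold for every minimizer of the sketched problem. Write $S=\Omega\Omega^\top$ and $q(y)=y^\top Sy$. If $b\in\range(A)$, injectivity on $\range(A)$ gives exact recovery. Otherwise, after a change of variables and scaling, $A=U$ has orthonormal columns and $b=y$ is a unit vector orthogonal to them. Then $\norm{Ux-y}_2^2=1+\norm{x}_2^2$.

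Put $M=U^\top SU$ and $g=U^\top Sy$. If $M$ is singular, the set of sketched minimizers is unbounded and every guarantee fails. If $M$ is invertible, then
\begin{equation}\label{eq:objective}
\norm{\Omega^\top(Ux-y)}_2^2=R+(x-\xt)^\top M(x-\xt),\qquad
\xt=M^{-1}g,\qquad R=q(y)-g^\top\xt .
\end{equation}
Both converses below use the fact that nearly preserving right angles forces nearly equal lengths.

\begin{lemma}\label{lem:polar}
Let $N\succeq0$, and let $x\ne x'$ be unit vectors with $x^\top x'\ge0$. Let $v$ and $w$ be the orthonormal vectors in the directions $x+x'$ and $x-x'$. Suppose $|v^\top Nw|\le\theta\,v^\top Nv$ with $\theta\le1/4$. Then $a=x^\top Nx$ and $a'=x'^\top Nx'$ satisfy $a'/3\le a\le3a'$ and $|a-a'|\le8\theta a'$.
\end{lemma}

\begin{proof}
Since $\norm{x-x'}_2\le\norm{x+x'}_2$,
\[
|a-a'|=|(x+x')^\top N(x-x')|\le\theta(x+x')^\top N(x+x')\le2\theta(a+a').
\]
Both claims follow.
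\end{proof}

\subsection{Inexact solves need OSI and a Johnson--Lindenstrauss property}
The sketched problem is often solved only approximately. We say that $\Omega$ is \emph{$(s,L,\delta,\rho)$-accurate} if, for each fixed problem with $d\le s$ columns, with probability at least $1-\rho$, the implication
\[
\norm{\Omega^\top(Ax-b)}_2^2\le(1+t)\norm{\Omega^\top(A\xt-b)}_2^2
\ \Longrightarrow\
\norm{Ax-b}_2^2\le(1+Lt+\delta d)\norm{Ax_\star-b}_2^2
\]
holds for all $x$ and all $t\ge0$. The Gaussian rate corresponds to $L=O(1)$ and $\delta=O(1/k)$. The property that must be added to OSI involves only two vectors at a time.

\begin{definition}
A sketch is \emph{$(\gamma,\rho)$-balanced} if, for each fixed pair of unit vectors $x,x'$,
\[
\Prob\{|q(x)-q(x')|\le\gamma\,q(x')\}\ge1-\rho .
\]
\end{definition}

This is the Johnson--Lindenstrauss property with an unspecified common scale.

\begin{theorem}\label{thm:inexact}
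Let $\Omega\in\R^{n\times k}$ be any sketch, and let $1\le s<n$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose $\Omega$ is $(s,L,\delta,\rho)$-accurate, where $L\ge1$ and $s\delta\le1/16$. Then $\Omega$ is $(8\sqrt\delta,\rho)$-balanced, and $c\Omega$ is an $(s,1/(54L),243\rho)$-OSI for some scalar $c=c(\Omega)\ge0$.
\item Suppose $\Omega$ is $(\gamma,\rho)$-balanced and some random scalar multiple of $\Omega$ is an $(s,\alpha,\rho)$-OSI. Then, for every $\eta\in(0,1)$, the sketch is
\[
\left(s,\ \frac{2}{\alpha\eta},\ \frac{2\gamma^2}{\alpha^2\eta^2},\ 121\rho+\eta\right)\text{-accurate}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that a $(\gamma,\rho)$-balanced sketch satisfies
\begin{equation}\label{eq:cross}
\Prob\{\norm{g}_2^2\le d\gamma^2q(y)^2\}\ge1-120\rho
\end{equation}
on each normalized problem with $d$ columns. For a unit vector $z\in\R^d$, put $x_\pm=(y\pm Uz)/\sqrt2$. Then $2z^\top g=q(x_+)-q(x_-)$. Comparing both terms with $q(y)$ gives $|z^\top g|\le\gamma q(y)$ with probability at least $1-2\rho$. Lemma~\ref{lem:average}, with $H=gg^\top-\gamma^2q(y)^2I_d$ and $Y=I_d$, proves~\eqref{eq:cross}.

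For (a), apply accuracy with $t=0$ to the one-column problem $A=v$, $b=w$, where $v,w$ are orthonormal. With probability at least $1-\rho$, we have $q(v)>0$ and $|v^\top Sw|\le\sqrt\delta\,q(v)$. Changing the sign of a vector does not change $q$. Lemma~\ref{lem:polar} therefore shows that $\Omega$ is $(8\sqrt\delta,\rho)$-balanced and that, for each fixed unit $x$,
\begin{equation}\label{eq:three}
\Prob\{q(e_1)/3\le q(x)\le3q(e_1)\}\ge1-\rho .
\end{equation}
Apply Lemma~\ref{lem:truncate} to $S/(3q(e_1))$, taken to be zero when $q(e_1)=0$. With the resulting event $\mathcal E$, set $c^2=\mathbf 1_{\mathcal E}/(9q(e_1))$, again zero when $q(e_1)=0$. Then $c\Omega$ is subisotropic.

Now fix $U$ with $s$ orthonormal columns and a unit vector $y\perp\range(U)$. On the accuracy event, $M$ is invertible and $\norm{\xt}_2^2\le s\delta$. If the event in~\eqref{eq:cross} also holds, then
\[
R\ge q(y)-\norm{g}_2\norm{\xt}_2\ge(1-8s\delta)q(y)\ge q(y)/2 .
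\]
Let $z$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $M$, with $z^\top\xt\ge0$. By~\eqref{eq:objective}, the point $x=\xt+\sqrt{tR/\lambda}\,z$ has sketched cost $(1+t)R$. Hence $tR/\lambda\le\norm{x}_2^2\le Lt+s\delta$, and letting $t\to\infty$ gives $\lambda\ge q(y)/(2L)$. Intersect with $\mathcal E$, with $\{q(e_1)>0\}$, and with the event in~\eqref{eq:three} for $x=y$. We obtain $c^2\lambda\ge1/(54L)$, and the total failure probability is at most $243\rho$.

For (b), we may replace $\Omega$ by its scalar multiple. This preserves balance, and the scalar is nonzero on the injectivity event. With probability at least $1-121\rho-\eta$, we have $M\succeq\alpha I$, the event in~\eqref{eq:cross}, and, by Markov's inequality, $q(y)\le1/\eta$. If $x$ has sketched cost at most $(1+t)R$, then~\eqref{eq:objective} and $R\le q(y)$ give
\[
\norm{x}_2^2\le2\norm{x-\xt}_2^2+2\norm{\xt}_2^2
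\le\frac{2t}{\alpha\eta}+\frac{2d\gamma^2}{\alpha^2\eta^2}.\qedhere
\]
\end{proof}

Part (b) follows the structural argument of Drineas, Mahoney, Muthukrishnan, and Sarl\'os~\cite{DMMS}. Part (a) shows that both ingredients of that argument are forced by this guarantee. In particular, an OSI with constant injectivity attains the Gaussian rate for every $d\le s$ as soon as it does so for $d=1$.

\subsection{Exact solves need control of the inverse Gram matrix}
We now consider exact minimizers only, and assume nothing about how the error grows with the number of columns. Let $\Omega_j$ consist of the first $j$ rows of $\Omega$, and define
\begin{equation}\label{eq:cj}
c_j=j\big/\tr\bigl((\Omega_j\Omega_j^\top)^{-1}\bigr),
\end{equation}
with $c_j=0$ if the inverse does not exist.

\begin{theorem}\label{thm:exact}
There is an absolute constant $\eps_0\in(0,1/16]$ such that the following holds for every sketch, every $1\le d<n$, and every $\eps\in(0,\eps_0]$.
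\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that each fixed problem with at most $d$ columns satisfies $\norm{A\xt-b}_2^2\le(1+\eps)\norm{Ax_\star-b}_2^2$ with probability at least $1-\rho$. Then, for each $U$ with $j\le d+1$ orthonormal columns and each unit $y\in\R^j$, the matrix $M=U^\top SU$ satisfies
\begin{equation}\label{eq:inverse}
\Prob\{M\text{ is invertible and }\norm{c_jM^{-1}y-y}_2^2\le C\eps\}\ge1-C\rho .
\end{equation}
\item Conversely, suppose~\eqref{eq:inverse} holds for all such $U$ and $y$, with any random scalars $c_j$, and with $\eps'<1$ and $\rho'$ in place of $C\eps$ and $C\rho$. Then each fixed problem with at most $d$ columns satisfies $\norm{A\xt-b}_2^2\le(1-\eps')^{-1}\norm{Ax_\star-b}_2^2$ with probability at least $1-\rho'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $W=\range(U)$ with $\R^j$. Consider the problem with right-hand side $y$ whose columns span $W\cap y^\perp$. Its sketch-and-solve residual $z_y$ minimizes $z^\top Mz$ subject to $y^\top z=1$. When $N=M^{-1}$ exists,
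\begin{equation}\label{eq:residual}
z_y=Ny/a(y),\qquad a(y)=y^\top Ny .
\end{equation}
Under the hypothesis of (b), the angle between $Ny$ and $y$ has squared sine at most $\eps'$. Thus $\norm{z_y}_2^2\le1/(1-\eps')$, which proves (b).

For (a), we first find one scale for each subspace. Let $j\ge2$, and let $\mathcal E_y$ be the success event for the problem above. On $\mathcal E_y$, the form $M$ is positive definite on $y^\perp$ and $\norm{z_y-y}_2\le\sqrt\eps$. If $M$ were singular, then $z_y$ would span its kernel. Fix orthonormal $y_1,y_2\in W$. On $\mathcal E_{y_1}\cap\mathcal E_{y_2}$, the vectors $z_{y_1}$ and $z_{y_2}$ are not parallel, so $M$ is invertible.

Put $a_W=a(y_1)$. Given a unit $y$ with $y^\top y_1\ge0$, let $v$ be the unit vector along $y+y_1$. On $\mathcal E_v$, formula~\eqref{eq:residual} supplies the hypothesis of Lemma~\ref{lem:polar} with $\theta=\sqrt\eps$. Together with $\mathcal E_y$, this gives, with probability at least $1-4\rho$,
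\begin{equation}\label{eq:local}
\norm{Ny/a_W-y}_2\le\frac{a(y)}{a_W}\sqrt\eps+\left|\frac{a(y)}{a_W}-1\right|\le11\sqrt\eps .
\end{equation}
The same bound holds for $-y$. Apply Lemma~\ref{lem:average} to $H=(N/a_W-I)^2-121\eps I$, with $H=I$ when $M$ is singular. With probability at least $1-240\rho$, the matrix $M$ is invertible and
\begin{equation}\label{eq:frob}
\norm{N/a_W-I}_F^2\le121\eps j .
\end{equation}
When $j=1$, we have $M>0$ with probability at least $1-\rho$, and both estimates hold with $a_W=N$.

It remains to compare different subspaces. For a subspace $W_0$, let $\nu(W_0)$ be the mean eigenvalue of the inverse of its sketched Gram matrix. Suppose $W_0\subseteq W$ has dimension $j_0\ge j/3$. By Cauchy interlacing, $\nu(W_0)$ lies between the means of the $j_0$ smallest and the $j_0$ largest eigenvalues of $N$. Thus~\eqref{eq:frob} and Cauchy--Schwarz give
\begin{equation}\label{eq:interlace}
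|\nu(W_0)/a_W-1|\le11\sqrt{3\eps}.
\end{equation}
Let $W'=\spn(e_1,\dots,e_j)$. Choose $W_0\subseteq W$ and $W_0'\subseteq W'$, both of dimension $\max(1,\lfloor j/2\rfloor)$. Their sum $W''$ has dimension at most $d+1$. With probability at least $1-720\rho$, estimate~\eqref{eq:frob} holds for $W$, $W'$, and $W''$. By~\eqref{eq:interlace}, consecutive members of
\[
a_W,\quad\nu(W_0),\quad a_{W''},\quad\nu(W_0'),\quad a_{W'},\quad\nu(W')=1/c_j
\]
then have ratio $1+O(\sqrt\eps)$, provided $\eps_0$ is small enough. Hence $c_ja_W=1+O(\sqrt\eps)$, and~\eqref{eq:local} gives~\eqref{eq:inverse}.
\end{proof}

The substance of Theorem~\ref{thm:exact} is that the scalar~\eqref{eq:cj}, computed from the sketch alone, works for every problem of a given dimension. The matrix $I-c_jM^{-1}$ propagates the error in the iterative Hessian sketch~\cite{PW} with step size $c_j$. That method has been analyzed through inverse moments~\cite{DLPM}. The theorem shows that it contracts, with probability $1-O(\rho)$ per independent sketch, for every sketch that satisfies (a) with small enough $\eps$.

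Estimate~\eqref{eq:frob} also gives $\lambda_{\min}(M/c_j)\ge1/(1+C\sqrt{\eps j})$. Proposition~\ref{prop:example} will show that an eigenvalue of this order can occur.

\section{Randomized SVD}\label{sec:rsvd}
We introduce two weaker versions of injectivity.

\begin{definition}\label{def:weak}
Let $\Omega\in\R^{n\times k}$ be subisotropic.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item It is an \emph{$(s,\alpha,\rho)$-distance injection} if, for each fixed $s$-dimensional subspace $W$ and unit vector $y\in W$,
\[
\Prob\{\norm{\Omega^\top x}_2^2\ge\alpha(y^\top x)^2\text{ for all }x\in W\}\ge1-\rho .
\]
\item It is an \emph{$(s,\alpha,\rho)$-harmonic injection} if, for each fixed $U$ with $s$ orthonormal columns, with probability at least $1-\rho$, the matrix $M=U^\top\Omega\Omega^\top U$ is invertible and $\tr(M^{-1})\le s/\alpha$.
\end{enumerate}
\end{definition}

Property (i) says that each fixed least-squares problem with $s-1$ columns satisfies
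\[
\min_x\norm{\Omega^\top(Ax-b)}_2^2\ge\alpha\min_x\norm{Ax-b}_2^2
\]
with probability at least $1-\rho$. It does not ask that the sketched minimizer be accurate.

Every OSI is a distance injection. A distance injection in turn satisfies
\begin{equation}\label{eq:partial}
\Prob\{M\text{ is invertible and }\tr(J^\top M^{-1}J)\le\norm{J}_F^2/\alpha\}\ge1-61\rho
\end{equation}
for each fixed matrix $J$. Indeed, in coordinates the event in (i) is $M\succeq\alpha yy^\top$. A uniformly random $y$ almost surely lies outside the range of a singular $M$, so $M$ is singular with probability at most $\rho$. For invertible $M$, the event is $y^\top M^{-1}y\le1/\alpha$. Now apply Lemma~\ref{lem:average} to $H=M^{-1}-I/\alpha$, with $H=0$ when $M$ is singular. Taking $J=I$ shows that a distance injection is a harmonic injection with failure probability $61\rho$.

\subsection{Accuracy forces injectivity of the normal form}
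We test the algorithm on matrices whose leading singular values tend to infinity, as in~\cite{WC,EW}. The new step is to build their tails from the matrix $K$ of Proposition~\ref{prop:normal}.

\begin{theorem}\label{thm:necessary}
Let $\Omega\in\R^{n\times k}$ be any sketch, with normal form $\Oh$. Let $1\le s\le n$, $L\ge1$, and $\alpha=1/(12L)$. In each statement below, the hypothesis is to hold with probability at least $1-\rho$ for each fixed $A$ with $n$ columns.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If~\eqref{eq:S} holds, then $\Oh$ is an $(s,\alpha,\rho)$-OSI.
\item If~\eqref{eq:R} holds for $r=1$, then $\Oh$ is an $(s,\alpha,\rho)$-distance injection.
\item If~\eqref{eq:R} holds for $r=s$, then $\Oh$ is an $(s,\alpha,\rho)$-harmonic injection.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=s$ in (a) and (c), and $r=1$ in (b). Fix $U=[U_1\ U_2]$ with $s$ orthonormal columns, of which $U_1$ contains $r$. In (b), choose $U_1=y$. Put
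\[
J=U^\top U_1,\qquad D=(I-UU^\top)K(I-UU^\top).
\]
Then $\norm{D}_2\le2$ and $\tr D\le2k$. Splitting a vector into its components in $\range(U)$ and $\range(U)^\perp$ gives
\begin{equation}\label{eq:split}
K\preceq4UU^\top+2D .
\end{equation}
For an integer $h\ge2$, put $t=h^2$ and consider the deterministic matrix
\[
A=tU_1U_1^\top+E,\qquad E=hU_2U_2^\top+D^{1/2}.
\]
It satisfies $A-A_r=E$, $\norm{A-A_s}_2^2\le2$, and $\tau_s\le2k$. By the reverse Fatou lemma, with probability at least $1-\rho$, the assumed guarantee holds for infinitely many $h$. Fix such an outcome, and let $h\to\infty$ along those values. We will construct matrices $X_h\in\R^{n\times r}$, with columns in $\range(\Omega)$, such that $U^\top X_h\to J$ and $D^{1/2}X_h$ is bounded.

In case (a), write $\At U=AX_h$ with the columns of $X_h$ in $\range(\Omega)$. Then
\[
(A-\At)U=tU(I-U^\top X_h)-D^{1/2}X_h .
\]
The two terms have orthogonal ranges, and the squared spectral norm of the left side is at most $4L$. Therefore
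\begin{equation}\label{eq:casea}
U^\top X_h\to I,\qquad\norm{D^{1/2}X_h}_2^2\le4L .
\end{equation}

In cases (b) and (c), choose $X_h$ so that $\range(\At_r)\subseteq\range(AX_h)$. Let $P$ be the orthogonal projector onto $\range(AX_h)$. The guarantee gives
\begin{equation}\label{eq:excess}
\norm{(I-P)A}_F^2\le\norm{A-\At_r}_F^2\le\norm{E}_F^2+2Lr .
\end{equation}
If $U_1^\top X_h$ were singular, some unit vector in $\range(U_1)$ would be orthogonal to $\range(AX_h)$. The left side of~\eqref{eq:excess} would then be at least $h^4$, while the right side is $O(h^2)$. So, for large $h$, we may normalize $X_h$ to have $U_1^\top X_h=I_r$.

Set $B=EX_h$, so that $AX_h=tU_1+B$ and $U_1^\top B=0$. Expanding the projector gives
\begin{align*}
\norm{(I-P)A}_F^2-\norm{E}_F^2
&=rt^2-\tr\bigl[(t^2I+B^\top B)^{-1}(t^4I+B^\top E^2B)\bigr]\\
&=\tr\bigl[(t^2I+B^\top B)^{-1}B^\top(t^2I-E^2)B\bigr]
\ \ge\ \frac{(t^2-h^2)\norm{B}_F^2}{t^2+\norm{B}_F^2}.
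\end{align*}
Combining this with~\eqref{eq:excess}, we obtain
\begin{equation}\label{eq:casebc}
h^2\norm{U_2^\top X_h}_F^2+\norm{D^{1/2}X_h}_F^2=\norm{B}_F^2\le\frac{2Lr\,t^2}{t^2-h^2-2Lr}=2Lr+o(1).
\end{equation}
In particular, $U^\top X_h\to J$.

In every case, \eqref{eq:split} and $K\succ0$ show that the sequence $X_h$ is bounded. Let $X$ be a limit point, and write $X=\Oh Y$ as in~\eqref{eq:coeff}. Then
\[
U^\top\Oh Y=J,\qquad Y^\top Y\preceq4I_r+2X^\top DX .
\]
In (a) and (c), $Y$ is a right inverse of $U^\top\Oh$. Hence $M=U^\top\Oh\Oh^\top U$ is invertible and $M^{-1}\preceq Y^\top Y$. Estimate~\eqref{eq:casea} gives $\norm{M^{-1}}_2\le4+8L\le12L$, proving (a). Estimate~\eqref{eq:casebc} gives $\tr(M^{-1})\le(4+4L)s$, proving (c). In (b), $Y$ is a vector with $\norm{Y}_2^2\le4+4L$, and every $x\in\range(U)$ satisfies $y^\top x=(\Oh^\top x)^\top Y$. Cauchy--Schwarz proves (b).
\end{proof}

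The same normal form serves for every rank and for all three guarantees. No independence, symmetry, or moment assumption on $\Omega$ was used.

\subsection{Injectivity in twice the dimension gives accuracy}
For sufficiency, the difficulty is the one identified in~\cite{TW}: the sketched tail may align with the sketched leading singular space. We remove the dominant directions of the sketched tail with a Gaussian rangefinder that appears only in the proof.

We use~\cite[Theorem 10.6]{HMT}. Let $B$ be fixed, let $G$ be standard Gaussian with $\ell+p$ columns, where $\ell,p\ge2$, and let $P$ project orthogonally onto $\range(BG)$. Then
\[
\E\norm{(I-P)B}_2\le\Bigl(1+\sqrt{\tfrac{\ell}{p-1}}\Bigr)\sigma_{\ell+1}(B)+\frac{e\sqrt{\ell+p}}{p}\norm{B}_F .
\]
(If $B$ has rank at most $\ell+p$, the left side is zero.) Take $\ell=\lfloor s/2\rfloor$ and $p=s-\ell$, and use $\sigma_{\ell+1}(B)^2\le\norm{B}_F^2/(\ell+1)$. Markov's inequality gives
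\begin{equation}\label{eq:hmt}
\Prob\{\norm{(I-P)B}_2^2\le C\norm{B}_F^2/s\}\ge1/2
\end{equation}
when $G$ has $s$ columns. For $s\le3$, this is trivial.

\begin{theorem}\label{thm:sufficient}
Let $2s\le n$ and $\eta\in(0,1)$, and put $\theta=C/(\alpha\eta s)$. For each fixed $A$ with $n$ columns, each of the following conclusions holds with probability at least $1-122\rho-\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\Omega$ is a $(2s,\alpha,\rho)$-OSI, then $\norm{A-\At}_2^2\le\norm{A-A_s}_2^2+\theta\tau_s$.
\item If $\Omega$ is a $(2s,\alpha,\rho)$-distance injection and $1\le r\le s$ is fixed, then
\[
\norm{A-\At_r}_F^2\le\norm{A-A_r}_F^2+r\theta\tau_s .
\]
\item If $\Omega$ is a $(2s,\alpha,\rho)$-harmonic injection, then the bound in (b) holds for $r=s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r=s$ in (a) and (c). Let $V$ contain the leading $s$ right singular vectors of $A$, completed arbitrarily if necessary, and let $V_1$ contain the first $r$ of them. Put $E=A-A_s$, so that $EV=0$.

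Draw a standard Gaussian matrix $G$ with $s$ columns, independently of $\Omega$. Choose $U=[V\ Z]$ with $2s$ orthonormal columns, depending only on $A$ and $G$, such that $\range(E^\top G)\subseteq\range(Z)$. Put $J=U^\top V_1$ and $M=U^\top\Omega\Omega^\top U$. When $M$ is invertible, define
\[
Y=\Omega^\top UM^{-1}J,\qquad X=\Omega Y .
\]
Then $U^\top X=J$ and $Y^\top Y=J^\top M^{-1}J$.

The matrix $AXV_1^\top$ has rank at most $r$ and columns in $\range(A\Omega)$. Since $V^\top X=V^\top V_1$,
\[
A-AXV_1^\top=(A-A_r)-EXV_1^\top,
\]
and the two terms on the right have orthogonal row spaces. Among matrices with columns in $\range(A\Omega)$, the matrix $\At$ is closest to $A$ in the spectral norm. Among those of rank at most $r$, the matrix $\At_r$ is closest in the Frobenius norm. Hence
\begin{equation}\label{eq:structural}
\norm{A-\At}_2^2\le\norm{A-A_r}_2^2+\norm{EX}_2^2,\qquad
\norm{A-\At_r}_F^2\le\norm{A-A_r}_F^2+\norm{EX}_F^2 .
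\end{equation}

Let $B=\Omega^\top E^\top$, and let $P$ project onto $\range(BG)$. Since $Z^\top X=0$, we have $G^\top B^\top Y=G^\top EX=0$. Thus $PY=0$ and $EX=B^\top(I-P)Y$. On the event in~\eqref{eq:hmt},
\begin{equation}\label{eq:key}
(EX)^\top(EX)\preceq\frac Cs\norm{E\Omega}_F^2\,J^\top M^{-1}J .
\end{equation}

Let $\mathcal I$ be the event that $M$ is invertible and that $\norm{M^{-1}}_2\le1/\alpha$ in case (a), or $\tr(J^\top M^{-1}J)\le2r/\alpha$ in cases (b) and (c). Conditioning on $G$, and using~\eqref{eq:partial} in case (b), gives $\Prob(\mathcal I^c)\le61\rho$.

Now let $\mathcal B$ be the event that $\norm{E\Omega}_F^2\le\tau_s/\eta$ but the desired conclusion fails. This event depends only on $\Omega$. For each outcome in $\mathcal B$, the event in~\eqref{eq:hmt} has conditional probability at least $1/2$. On that event, \eqref{eq:structural} and~\eqref{eq:key} force $\mathcal I$ to fail, provided the constant in $\theta$ is large enough. Therefore $\Prob(\mathcal B)\le2\Prob(\mathcal I^c)\le122\rho$. Finally, subisotropy gives $\E\norm{E\Omega}_F^2\le\tau_s$, so $\Prob\{\norm{E\Omega}_F^2>\tau_s/\eta\}\le\eta$.
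\end{proof}

Since $\Omega$ and $\Oh$ produce the same $\At$, Theorem~\ref{thm:sufficient} may be applied to the normal form. It yields~\eqref{eq:S} and~\eqref{eq:R} with $L=Ck/(\alpha\eta s)$. For $k=O(s)$, this reverses Theorem~\ref{thm:necessary} up to constants and the factor of two in the dimension.

Part (b) gives the relative-error factor $1+\eps$ once $s\ge Cr/(\alpha\eta\eps)$, for any fixed $\alpha>0$. This is consistent with the counterexample in~\cite{TW}, which has no oversampling. Combining the two theorems also gives a statement that mentions no sketching property.

\begin{corollary}
Let $2s\le n$ and $L\ge1$. Suppose that, for each fixed $A$ with $n$ columns,
\[
\Prob\{\sigma_1(\At)^2\ge\sigma_1(A)^2-L\tau_{2s}/k\}\ge1-\rho .
\]
Then, for each such $A$, each $1\le r\le s$, and each $\eta\in(0,1)$,
\[
\Prob\left\{\norm{A-\At_r}_F^2\le\Bigl(1+\frac{CLr}{\eta s}\Bigr)\norm{A-A_r}_F^2\right\}\ge1-122\rho-\eta .
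\]
\end{corollary}

\begin{proof}
Since $\norm{A-\At_1}_F^2=\norm{A}_F^2-\sigma_1(\At)^2$, the hypothesis is~\eqref{eq:R} with $r=1$ and $2s$ in place of $s$. Apply Theorem~\ref{thm:necessary}(b), then Theorem~\ref{thm:sufficient}(b) to $\Oh$, and use $\tau_s\le\tau_r$.
\end{proof}

Thus a sketch that estimates the largest singular value this well also gives relative error at every rank well below $s$.

\subsection{One weak direction separates the conditions}
The next example weakens a Gaussian sketch in one random direction. The three algorithmic tasks tolerate very different amounts of weakening.

\begin{proposition}\label{prop:example}
Let $s\ge2$, $k\ge4s+2$, $n\ge s+16k$, and $1/s\le\lambda\le1$. Let $u$ be uniform on the unit sphere of $W=\spn(e_1,\dots,e_s)$. Let $G\in\R^{n\times k}$ have independent $\mathcal N(0,1/k)$ entries, independent of $u$, and set
\[
F=I-(1-\lambda)uu^\top,\qquad\Omega=F^{1/2}G .
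\]
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\rho\in(0,1)$, the sketch is a $(2s,\rho/4,\rho)$-distance injection.
\item On each least-squares problem with at most $s$ columns,
\[
\E\norm{A\xt-b}_2^2\le\left(1+\frac1{\lambda^2s}+\frac{4s}k\right)\norm{Ax_\star-b}_2^2 .
\]
\item If $\lambda=1/s$ and $s$ is large, some problem with $s-1$ columns satisfies $\norm{A\xt-b}_2^2\ge(s/C)\norm{Ax_\star-b}_2^2$ with probability at least $1/3$.
\item If~\eqref{eq:S} holds for each $A$ with failure probability at most $\rho<1/2$, then $L\ge1/(32\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\E[\Omega\Omega^\top]=\E F\preceq I$ and $\E F^{-1}\preceq(1+1/(\lambda s))I\preceq2I$. If $U$ has $j\le2s$ orthonormal columns, the inverse Wishart formula gives
\begin{equation}\label{eq:wishart}
\E M^{-1}=\frac{k}{k-j-1}\,\E(U^\top FU)^{-1}\preceq2U^\top\E[F^{-1}]U\preceq4I .
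\end{equation}
Markov's inequality proves (i).

For (ii), normalize the problem to $(U,y)$ and condition on $u$. The algorithm applies a Gaussian sketch to the problem $(F^{1/2}U,F^{1/2}y)$. That problem has optimal residual of norm at most one, and its solution is
\[
x_F=(U^\top FU)^{-1}U^\top(F-I)y,\qquad\norm{x_F}_2\le|u^\top y|/\lambda .
\]
The sketch of this residual is independent of $G^\top F^{1/2}U$. Hence $\xt-x_F$ is conditionally symmetric, and $\E\norm{\xt-x_F}_2^2\le\E\tr(M^{-1})/k\le4s/k$ by~\eqref{eq:wishart}. Since $\E(u^\top y)^2\le1/s$, part (ii) follows.

For (iii), take $U=[e_2\ \cdots\ e_s]$ and $y=e_1$. Formula~\eqref{eq:residual}, with $N=I+(s-1)uu^\top$, gives
\[
\norm{x_F}_2=\frac{(s-1)|u_1|\sqrt{1-u_1^2}}{1+(s-1)u_1^2}.
\]
Thus $\norm{x_F}_2^2/s$ converges in distribution to $z^2/(1+z^2)^2$, where $z$ is standard Gaussian. By symmetry, $\norm{\xt}_2\ge\norm{x_F}_2$ with conditional probability at least $1/2$. This proves (iii).

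For (iv), let $P$ project onto $W^\perp$, put $m=n-s$, and take $A=t(I-P)+P$ for integers $t\ge2$. The right side of~\eqref{eq:S} is at most $2Lm/k$. With probability at least $1/2$,
\[
\norm{G^\top u}_2\le2,\qquad\norm{PGf}_2\ge\tfrac12\sqrt{m/k}\,\norm{f}_2\quad\text{for all }f .
\]
The first bound fails with probability at most $1/4$ by Markov's inequality. The second fails with probability at most $e^{-k/2}$, because a standard Gaussian $m\times k$ matrix has $\sigma_{\min}<\sqrt m-\sqrt k-a$ with probability at most $e^{-a^2/2}$~\cite{DS}; take $a=\sqrt k$.

Hence there is an outcome on which both bounds hold and~\eqref{eq:S} holds for infinitely many $t$. For these $t$, write $\At u=A\Omega f_t$. Then $u^\top\Omega f_t\to1$ and $\norm{PGf_t}_2^2\le2Lm/k$. Since $|u^\top\Omega f_t|\le2\sqrt\lambda\norm{f_t}_2$, we obtain $m/(16k\lambda)\le2Lm/k$.
\end{proof}

Take $k=O(s)$ and $\lambda=1/s$. The randomized SVD then has relative error at the Gaussian rate, while sketch-and-solve loses a factor of order $s$. By (iv) and Theorem~\ref{thm:sufficient}(a), no sketch with the same range is a $(2s,\alpha,\rho)$-OSI with $\rho\le1/500$ unless $\alpha=O(1/s)$.

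Take instead $\lambda=(\eps s)^{-1/2}$, where $1/s\le\eps\le1$, and $k$ of order $s/\eps$. Exact sketch-and-solve now has expected relative error $O(\eps)$, although $\E\norm{\Omega^\top u}_2^2=(\eps s)^{-1/2}$. This matches the eigenvalue bound after Theorem~\ref{thm:exact}.

\section{The $\ell_p$ analogue of OSI keeps almost every coordinate}\label{sec:lp}
To answer Problem 5.3 of~\cite{Simons}, Townsend and Wang~\cite{TW} call a sketch $p$-isotropic if $\E\norm{\Omega^\top z}_p^p=\norm{z}_p^p$ for all $z$. They combine this with injectivity in the $\ell_p$ norm, and leave open the construction of practical sketches with both properties. Lamperti's argument for isometries of $L_p$~\cite{Lamperti} shows that such sketches cannot substantially reduce the dimension when the failure probability is small.

\begin{proposition}
Let $1\le p<\infty$ with $p\ne2$, and let $\Omega\in\R^{n\times k}$ be $p$-isotropic. Almost surely, each column of $\Omega$ has at most one nonzero entry. If also $\Prob\{\Omega^\top e_i\ne0\}\ge1-\rho$ for every $i$, as $\ell_p$ injectivity requires, then $k\ge(1-\rho)n$.
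\end{proposition}

\begin{proof}
Put $\phi(a,b)=|a+b|^p+|a-b|^p-2|a|^p-2|b|^p$. For $p>2$,
\[
\tfrac12\bigl(|a+b|^p+|a-b|^p\bigr)\ge(a^2+b^2)^{p/2}\ge|a|^p+|b|^p,
\]
and the last inequality is strict when $ab\ne0$. Both inequalities reverse for $p<2$. Thus $\phi$ has one sign and vanishes only when $ab=0$.

For $i\ne j$, apply $p$-isotropy to $e_i$, $e_j$, and $e_i\pm e_j$. This gives $\E\sum_{\ell=1}^k\phi(\Omega_{i\ell},\Omega_{j\ell})=0$, so $\Omega_{i\ell}\Omega_{j\ell}=0$ almost surely for every $\ell$. Consequently $\Omega$ has at most $k$ nonzero rows, while the expected number of nonzero rows is at least $(1-\rho)n$.
\end{proof}

An $\ell_p$ injection with $k\ll n$ must therefore use a weaker normalization than exact $p$-isotropy.

\section{Conclusion}
OSI is necessary for two natural guarantees: the Gaussian spectral-norm bound, after a change of basis, and sketch-and-solve at a linear rate with inexact solves, after rescaling. In the second case, the additional ingredient is a Johnson--Lindenstrauss property. Exact sketch-and-solve and the relative Frobenius bound~\eqref{eq:R} need only directional control of the inverse Gram matrix, and both can hold for sketches whose injectivity tends to zero polynomially in the dimension.

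\begin{thebibliography}{99}
\small
\bibitem{Simons} N.~Amsel et al., \emph{Linear systems and eigenvalue problems: Open questions from a Simons workshop}, arXiv:2602.05394, 2026.
\bibitem{Beretta} L.~Beretta, S.~Bombari, M.~Glasgow, R.~A. Meyer, K.~Shin, and D.~P. Woodruff, \emph{Optimal injectivity of the SparseStack}, arXiv:2611.12867, 2026.
\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp, \emph{Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189, 2025.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{DLPM} M.~Derezi\'nski, J.~Lacotte, M.~Pilanci, and M.~W. Mahoney, \emph{Newton-LESS: Sparsification without trade-offs for the sketched Newton update}, in NeurIPS, 2021.
\bibitem{DMMS} P.~Drineas, M.~W. Mahoney, S.~Muthukrishnan, and T.~Sarl\'os, \emph{Faster least squares approximation}, Numer. Math., 117 (2011), pp.~219--249.
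\bibitem{EW} E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.
\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci., 65 (2002), pp.~612--625.
\bibitem{Gu} M.~Gu, \emph{Subspace iteration randomization and singular value problems}, SIAM J. Sci. Comput., 37 (2015), pp.~A1139--A1173.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.
\bibitem{HLNZ} S.~He, Z.-Q. Luo, J.~Nie, and S.~Zhang, \emph{Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization}, SIAM J. Optim., 19 (2008), pp.~503--523.
\bibitem{HRT} H.~Huang, M.~Rudelson, and K.~Tikhomirov, \emph{Well-invertible column subsets of sparse matrices are rare}, arXiv:2607.05384, 2026.
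\bibitem{Lamperti} J.~Lamperti, \emph{On the isometries of certain function-spaces}, Pacific J. Math., 8 (1958), pp.~459--466.
\bibitem{Lewis} D.~R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math., 63 (1978), pp.~207--212.
\bibitem{Maurey} B.~Maurey, \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque, 11 (1974).
\bibitem{PW} M.~Pilanci and M.~J. Wainwright, \emph{Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares}, J. Mach. Learn. Res., 17 (2016), no.~53.
\bibitem{Sarlos} T.~Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, in FOCS, 2006, pp.~143--152.
\bibitem{TW} A.~Townsend and C.~Wang, \emph{Oblivious subspace injection is not enough for relative error}, arXiv:2604.10215, 2026.
\bibitem{WC} R.~Witten and E.~Cand\`es, \emph{Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds}, Algorithmica, 72 (2015), pp.~264--281.
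\bibitem{Yang} Y.~Yang, \emph{When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective}, arXiv:2611.40805, 2026.
\end{thebibliography}

\end{document}
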